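# Fully copositive matrices with a negative principal minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murthy and Parthasarathy [Mathematical Programming 82 (1998) 401–411] proved that fully copositive $Q_0$-matrices have nonnegative principal minors. We determine what happens when the $Q_0$ assumption is dropped. An irreducible fully copositive matrix is either a $P_0$-matrix or, up to positive diagonal scaling, a *ring*: an explicit matrix built from a positive cycle of even length by series and parallel extensions. Conversely, every ring is fully copositive. For general matrices, a block triangular characterization reduces the description of the fully copositive class $C_0^f$ to that of $C_0^f\cap P_0$. It follows that, within $C_0^f$, the $P_0$ property depends only on the sign pattern, and that one nonzero diagonal entry forces an irreducible matrix into $P_0$. We also list all bisymmetric fully semimonotone matrices, and show that the rational ones can be recognized in polynomial time.

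*Keywords:* Linear complementarity problem; Matrix classes; Principal pivoting; Series–parallel networks

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $(q,A)$ asks for a vector $z$ with

$$z\ge 0,\qquad Az+q\ge 0,\qquad z^t(Az+q)=0.$$

The matrix $A$ belongs to $Q_0$ if this problem is solvable whenever its inequalities are feasible, and to $P_0$ if all its principal minors are nonnegative. Our general reference is [1].

Murthy and Parthasarathy [2] introduced the class $C_0^f$ of fully copositive matrices, a subclass of the fully semimonotone matrices $E_0^f$. They showed that a $C_0^f$-matrix with at most one zero diagonal entry is in $P_0$. In [3] they proved that $C_0^f\cap Q_0\subseteq P_0$, and that bisymmetric $E_0^f\cap Q_0$-matrices are positive semidefinite (PSD). Mohan, Neogy and Das [4] showed that $C_0^f$-matrices with positive diagonal are column sufficient, and that a $C_0^f\cap Q_0$-matrix need not be PSD. A proof of Stone's conjecture $E_0^f\cap Q_0\subseteq P_0$ has recently been announced [5].

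The positive results above all exclude negative minors by an extra hypothesis. Some hypothesis is needed, since $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ is fully copositive. We ask which fully copositive matrices do have a negative principal minor. This question does not appear to have been considered.

The exceptions turn out to be rigid. In Section 3 we show that a positive even cycle in a $C_0^f$-matrix determines the form of the whole irreducible component containing it. In Section 4 we prove that these components account for all negative minors, and we determine exactly how they can be joined to the rest of the matrix. The inclusions into $P_0$ from [2,3] follow, as does a complete list of the bisymmetric $E_0^f$-matrices. Section 5 gives two polynomial-time tests. We do not classify $C_0^f\cap P_0$ itself outside the bisymmetric case.

## 2. Notation and background

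We write $e_i$ for a unit vector and $\mathbf 1_S$ for the indicator vector of a set $S$. Put $\Sigma=A+A^t$, with entries $\sigma_{ij}$. An index $i$ is *skew* if $\Sigma e_i=0$. The digraph of $A$ has an arc $i\to j$ when $a_{ij}\ne0$, and $A$ is *irreducible* if this digraph is strongly connected. A *scaling* of $A$ is a matrix $DAD$ with $D$ positive diagonal. Two matrices are *equivalent* if they differ by a scaling and a principal rearrangement.

Call an index set $\gamma$ a *basis* if $\det A_{\gamma\gamma}\neq0$. The empty set is a basis, with determinant 1. The principal pivotal transform (PPT) $M=\wp_\gamma(A)$ is defined by

$$y=Ax\iff (x_\gamma,y_{\bar\gamma})=M(y_\gamma,x_{\bar\gamma}).$$

In particular, $M_{\gamma\gamma}=A_{\gamma\gamma}^{-1}$ and $M_{\bar\gamma\bar\gamma}=A_{\bar\gamma\bar\gamma}-A_{\bar\gamma\gamma}A_{\gamma\gamma}^{-1}A_{\gamma\bar\gamma}$. If $j\notin\gamma$ and $A_{\gamma j}=0$, the pivot leaves column $j$ unchanged. For bases $\gamma,\delta$ and $M=\wp_\delta(A)$, we have (see [1])

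$$\det A_{\gamma\gamma}=\det A_{\delta\delta}\,\det M_{\gamma\Delta\delta,\gamma\Delta\delta},\qquad \wp_\gamma(A)=\wp_{\gamma\Delta\delta}(M).\tag{1}$$

The complementary matrix $C_A(\gamma)$ has $i$th column $-Ae_i$ for $i\in\gamma$ and $e_i$ otherwise. Its columns generate the complementary cone $\operatorname{pos}C_A(\gamma)$, which is called full if $\gamma$ is a basis.

A matrix is *copositive* if $x^tAx\ge0$ for all $x\ge0$. It is *semimonotone* if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Ax)_i\ge0$. The classes $C_0^f$ and $E_0^f$ consist of the matrices all of whose PPTs are copositive and semimonotone, respectively. Put

$$T_A(\gamma)=\{x:\ (Ax)_\gamma\ge0,\ x_{\bar\gamma}\ge0\}.$$

Since pivoting preserves $x^ty$, we have $A\in C_0^f$ if and only if $x^tAx\ge0$ on $T_A(\gamma)$ for every basis $\gamma$. The class $C_0^f$ is closed under PPTs, principal submatrices and equivalence.

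**Definition 2.1.** A set $\alpha$ of $m\ge2$ indices is a *positive cycle* of $A$ if it can be labelled $1,\dots,m$ (modulo $m$) so that $a_{k,k+1}=p_k>0$ for all $k$, and all other entries of $A_{\alpha\alpha}$ vanish. It is *even* if $m$ is even, in which case $\det A_{\alpha\alpha}=-p_1\cdots p_m$.

**Definition 2.2.** Let $m\ge2$ be even and let $p_1,\dots,p_m>0$. Partition an index set into nonempty *layers* $L_1,\dots,L_s$, where $s\ge1$. Partition $L_1$ into nonempty *classes* $S_1,\dots,S_m$, indexed modulo $m$. Give each $j\in L_{r+1}$ a nonempty set $N(j)\subseteq L_r$ of *parents*, subject to two conditions.

- **(R1)** If $j\in L_2$, then $N(j)$ lies in one class. If $j$ is in a later layer, then all members of $N(j)$ have the same parents.
- **(R2)** Any two sets $N(j)$ and $N(j')$ are nested or disjoint.

The *ring* with these data is the matrix $R$ with

$$R_{ij}=p_k\quad(i\in S_k,\ j\in S_{k+1}),\qquad R_{ji}=-R_{ij}=1\quad(i\in N(j)),$$

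and all other entries zero. We call $j$ a *child* of each of its parents.

A ring is irreducible and has zero diagonal. Every *transversal*, that is, every choice of one index from each class, is a positive even cycle. With $\xi_k(x)=\mathbf 1_{S_k}^tx$, we have

$$x^tRx=\sum_k p_k\,\xi_k(x)\,\xi_{k+1}(x).\tag{2}$$

**Example 2.3.** The data $S_1=\{1,2\}$, $S_2=\{3\}$, $N(4)=\{1\}$ give the ring

$$\begin{bmatrix}0&0&p_1&-1\\0&0&p_1&0\\p_2&p_2&0&0\\1&0&0&0\end{bmatrix}.$$

The proof of Lemma 4.1 shows that rings arise from a cycle by duplicating indices and attaching pendant indices. These operations correspond to parallel and series connection in Duffin's networks [6]. Conditions of the type (R1)–(R2) are familiar from Bandelt and Mulder's work on distance-hereditary graphs [7]. No result of those papers is needed below.

## 3. Positive even cycles

Throughout this section, $A\in C_0^f$. Part (a) of the first lemma is the $2\times2$ computation in the proof of Lemma 3.1 of [3].

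**Lemma 3.1.** *Suppose $a_{ii}=0$.*

(a) *For every $j$ we have $\sigma_{ij}\ge0$, with equality if $a_{ij}$ or $a_{ji}$ is negative.*

(b) *If column $i$ has a negative entry, then $i$ is skew.*

(c) *If $i$ is not skew, then $(\Sigma x)_i\ge0$ for every basis $\gamma$ and every $x\in T_A(\gamma)$.*

**Proof.** (a) Copositivity at $e_i+\varepsilon e_j$ gives $\sigma_{ij}\ge0$. If one of the two entries is negative, then $a_{ij}a_{ji}<0$ and $\{i,j\}$ is a basis. The inverse of this block is copositive and has a zero diagonal entry. So the sum $\sigma_{ij}/(a_{ij}a_{ji})$ of its off-diagonal entries is nonnegative, and $\sigma_{ij}=0$.

(b) Let $a_{ji}<0$, so that $\sigma_{ij}=0$. For $k\ne i,j$, put $x=e_k-(a_{ik}/a_{ij})e_j-\theta e_i$. Then $(Ax)_i=0$, and $(Ax)_j\ge0$ for large $\theta$. Thus $x\in T_A(\{i,j\})$ for large $\theta$. Since $x^tAx$ equals a constant minus $\theta\sigma_{ik}$, we get $\sigma_{ik}\le0$. By (a), $\sigma_{ik}=0$.

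(c) By (b), $Ae_i\ge0$, so $x+\theta e_i\in T_A(\gamma)$ for all $\theta>0$. Hence $x^tAx+\theta(\Sigma x)_i\ge0$ for all $\theta>0$. □

Now fix a positive even cycle $\alpha=\{1,\dots,m\}$. Its members are not skew, so their columns are nonnegative. Let $j\notin\alpha$ satisfy $a_{jj}=0$, and let $k\in\alpha$ and $\lambda>0$. Relative to $\alpha$, we say that

- $j$ is a *twin* of $k$ with factor $\lambda$ if $A_{\alpha j}=\lambda A_{\alpha k}$ and $A_{j\alpha}=\lambda A_{k\alpha}$;
- $j$ is a *pendant* at $k$ with factor $\lambda$ if $a_{jk}=-a_{kj}=\lambda$ and the other entries of $A_{\alpha j}$ and $A_{j\alpha}$ vanish.

In $M=\wp_\alpha(A)$, the set $\alpha$ is again a positive even cycle, with the opposite orientation. For every $j\notin\alpha$,

$$M_{k+1,j}=-a_{kj}/p_k,\qquad M_{jk}=a_{j,k+1}/p_k.\tag{3}$$

Both $A_{\alpha\alpha}$ and its inverse have zero diagonal. The pivot formulas therefore show that *pivoting on $\alpha$ interchanges twins of $k$ and pendants at $k$, preserving their factors.*

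**Lemma 3.2.** *Every $j\notin\alpha$ with $A_{\alpha j}\ne0$ is a twin or a pendant. A pendant is skew. A twin of $k$ with factor $\lambda$ satisfies $\Sigma(e_j-\lambda e_k)=0$.*

**Proof.** For the first assertion, restrict $A$ to $\alpha\cup\{j\}$. Write $b_k=a_{kj}$, $c_k=a_{jk}\ge0$ and $d=a_{jj}\ge0$. By (3), after pivoting on $\alpha$ if necessary, some $b_k$ is negative. Relabel and scale so that $b_1=-1$. Lemma 3.1(a) gives $c_1=1$. Applied to $\wp_\alpha(A)$, it also gives

$$b_k>0\ \Longrightarrow\ c_{k+2}>0.\tag{4}$$

The set $\{1,j\}$ is a basis, and

$$(Ax)_1=p_1x_2-x_j,\qquad (Ax)_j=\sum_{l\in\alpha}c_lx_l+dx_j.$$

So $T_A(\{1,j\})$ contains the vectors

$$de_1-e_j,\qquad e_2+p_1e_j-(c_2+dp_1)e_1,\qquad e_l-c_le_1\quad(3\le l\le m).$$

By Lemma 3.1(c), for all $k\in\alpha$ and $3\le l\le m$,

$$\sigma_{kj}\le d\sigma_{k1},\qquad p_1\sigma_{2j}\ge(c_2+dp_1)\sigma_{21},\qquad \sigma_{kl}\ge c_l\sigma_{k1}.\tag{5}$$

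The first two inequalities give $c_2=0$ and $b_2=\sigma_{2j}=d\sigma_{21}$. By the third, $c_l>0$ with $l\ge3$ requires $l$ to be adjacent on the cycle to both $2$ and $m$. This happens only for $m=4$ and $l=3$.

In particular, $c_l=0$ for every even $l$. By (4), $b_2\le0$, and hence $d=0$. The first inequality of (5) and Lemma 3.1(a) now give $b=-c$. Thus $j$ is a pendant at 1, unless $m=4$ and $c_3>0$.

In that remaining case, put $\gamma=\{1,2,3,j\}$. For $x$ supported on $\gamma$,

$$(Ax)_\gamma=(p_1x_2-x_j,\ \ p_2x_3,\ \ -c_3x_j,\ \ x_1+c_3x_3).$$

So $\gamma$ is a basis and $x=-e_2-p_1e_j$ lies in $T_A(\gamma)$. But $(\Sigma x)_1=-\sigma_{12}<0$, contrary to Lemma 3.1(c). This proves the first assertion.

Return to the whole matrix. A pendant is skew by Lemma 3.1(b). A twin $j$ is therefore skew in $M=\wp_\alpha(A)$. The bijection $x\mapsto((Ax)_\alpha,x_{\bar\alpha})$ identifies the quadratic forms of $A$ and $M$, and hence identifies $\ker\Sigma$ with $\ker(M+M^t)$. It sends $e_j-\lambda e_k$ to $e_j$, which proves the last assertion. □

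Let the class $S_k$ consist of $k$ and its twins, and put $L_1=\bigcup_kS_k$. Scale the twins so that all their factors are 1.

**Lemma 3.3.** (a) *If $i\in S_k$ and $j\in S_l$, then $a_{ij}=a_{kl}$. Thus every transversal is a positive even cycle, and it defines the same classes as $\alpha$.*

(b) *Suppose $i\in S_k$, $j\notin L_1$ and $a_{ij}\ne0$. Then $j$ is a pendant at $i$ relative to every transversal through $i$. In particular, $a_{ij}<0$, the index $j$ is skew, and column $j$ vanishes on the other classes.*

**Proof.** (a) The equality needs proof only for distinct $i,j\notin\alpha$. Lemma 3.2 gives $\sigma_{ij}=\sigma_{kl}$. If the equality fails, we may therefore interchange $i$ and $j$, if necessary, and assume $a_{ij}>a_{kl}\ge0$.

Replace $k$ by $i$ in $\alpha$. Relative to the new cycle, Lemma 3.2 makes $j$ a twin of $k+1$ with factor $\lambda=a_{ij}/p_k$. If $m\ge4$, then $a_{l,k+2}=a_{j,k+2}=\lambda p_{k+1}$. If $m=2$, then $\Sigma(e_l-\lambda e_{k+1})=0$ and $\Sigma_{\alpha\alpha}$ is nonsingular. In both cases $l=k+1$ and $\lambda=1$. Hence $a_{ij}=a_{kl}$, a contradiction.

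It follows that each transversal is a positive even cycle whose classes contain the $S_k$. Since $\alpha$ is in turn a transversal of those classes, the reverse inclusions hold as well.

(b) By (a), $j$ is not a twin relative to any transversal. Apply Lemma 3.2, noting that a transversal through $i$ can be chosen to contain any prescribed member of another class. □

Define $L_{r+1}$ to be the set of indices $j\notin L_1\cup\dots\cup L_r$ such that $a_{ij}\ne0$ for some $i\in L_r$. Call these $i$ the parents of $j$, and denote their set by $N(j)$. Let $\beta$ be the union of the layers. It is the set of indices reachable from $\alpha$, so $A_{\beta\bar\beta}=0$.

**Lemma 3.4.** *If $i$ is a parent of $j$, then $a_{ij}<0$ and $j$ is skew.*

**Proof.** By Lemma 3.1(b), it suffices to prove $a_{ij}<0$ and $a_{jj}=0$. Let $i\in L_r$. We use induction on $r$, for all pairs $(A,\alpha)$ simultaneously. The case $r=1$ is Lemma 3.3(b).

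For $r\ge2$, choose $i_1,\dots,i_r=i,\ i_{r+1}=j$, each a parent of the next, and take $\alpha$ to be a transversal through $i_1$. Restrict $A$ to $\alpha\cup\{i_2,\dots,i_{r+1}\}$ and pivot on $\alpha$. The pendant $i_2$ becomes a twin. Columns $i_3,\dots,i_{r+1}$ vanish on $\alpha$ and are unchanged. The new layers are therefore

$$\alpha\cup\{i_2\},\ \{i_3\},\ \dots,\ \{i_{r+1}\}.$$

The induction hypothesis applies to the unchanged column $j$. □

Thus the nonzero entries of $A_{\beta\beta}$ outside $L_1\times L_1$ occur in pairs $a_{ij}=-a_{ji}$. We call such a pair $\{i,j\}$ an *edge*. The ends of an edge lie in the same layer or in consecutive layers.

**Lemma 3.5.** *No path of edges joins two different classes.*

**Proof.** Take a counterexample $i,j_1,\dots,j_s,i'$ with $s$ least over all pairs $(A,\alpha)$. By minimality, $j_1,\dots,j_s$ lie outside $L_1$, and $j_2,\dots,j_{s-1}$ have no edges to $L_1$. By Lemma 3.3(b), $s\ge2$.

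Take $\alpha$ through $i$ and $i'$. Then $j_1$ and $j_s$ are pendants at $i$ and $i'$, with factors $\lambda$ and $\lambda'$, say. In $M=\wp_\alpha(A)$ they are twins of $i$ and $i'$.

If $s=2$, the pivot formula gives $M_{j_1j_2}=a_{j_1j_2}+\lambda\lambda'M_{ii'}$. Lemma 3.3(a) gives $M_{j_1j_2}=\lambda\lambda'M_{ii'}$. So $a_{j_1j_2}=0$, a contradiction.

If $s\ge3$, columns $j_2,\dots,j_{s-1}$ are unchanged by the pivot. Hence $j_1,\dots,j_s$ is a path of edges joining two classes of $M$, which contradicts minimality. □

Consequently $\beta$ is partitioned into sets $V_1,\dots,V_m$, where $V_k$ consists of $S_k$ and the indices joined to it by paths of edges. The next lemma moves the cycle to an arbitrary layer.

**Lemma 3.6.** *Let $h\in V_k\cap L_r$, and let $W$ consist of the members of $V_k$ in layers after $L_r$. There is a matrix $G\in C_0^f$, indexed by the disjoint union of $W$ and a positive even cycle $\alpha'\ni h$ of $G$, such that:*

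(a) $G_{WW}=A_{WW}$;

(b) *every child $i$ of $h$ in $A$ is a twin of $h$ in $G$, with factor $a_{ih}$;*

(c) *$G_{\alpha'w}$ and $G_{w\alpha'}$ vanish for every other $w\in W$.*

**Proof.** We use induction on $r$. We first find $G'\in C_0^f$ with a positive even cycle $\alpha'\ni h$, such that $G'$ agrees with $A$ on $W\cup\{h\}$ and has no nonzero entries between $W$ and $\alpha'\setminus\{h\}$.

If $r=1$, restrict $A$ to $W$ and a transversal through $h$. If $r>1$, take the matrix already constructed for a parent of $h$. Replace that parent by its twin $h$ in the cycle, and restrict to the new cycle and $W$.

In $G'$, the children of $h$ are pendants at $h$. The other members of $W$ have no nonzero entries with $\alpha'$. Put $G=\wp_{\alpha'}(G')$. Then (b) and (c) hold, and (a) holds because the $(h,h)$ entry of $(G'_{\alpha'\alpha'})^{-1}$ is zero. □

**Theorem 3.7.** *Suppose $A\in C_0^f$ has a positive even cycle $\alpha$, and let $\beta$ be the set of indices reachable from $\alpha$. Then $A_{\beta\bar\beta}=0$, and $A_{\beta\beta}$ is a scaling of a ring with the classes, layers and parents defined above.*

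**Proof.** *Step 1: no edge lies within a layer.* Suppose $j,j'\in L_{r+1}$ and $a_{jj'}>0$. Apply Lemma 3.6 to a parent $h$ of $j$. In $G$, the index $j$ belongs to the class of $h$. If $j'$ is also a child of $h$, Lemma 3.3(a) gives $G_{jj'}=0$. Otherwise Lemma 3.3(b) gives $G_{jj'}<0$. Both contradict $G_{jj'}=a_{jj'}>0$.

*Step 2: (R1) holds.* For $j\in L_2$ this is Lemma 3.3(b). For $j$ in a later layer, suppose that $i,i'\in N(j)$ and that $h$ is a parent of $i$ but not of $i'$. Apply Lemma 3.6 to $h$, and restrict $G$ to $\alpha'\cup\{i,j,i'\}$. Since $a_{ii'}=0$ by Step 1, the layers of this matrix are $\alpha'\cup\{i\}$, $\{j\}$ and $\{i'\}$. Lemma 3.4 gives $a_{ji'}<0$. Applied to $A$, the same lemma gives $a_{ji'}=-a_{i'j}>0$, a contradiction.

*Step 3: the second layer.* If $x$ is supported on $S_k$, then $(\Sigma x)_{k-1}=\sigma_{k-1,k}\sum_i x_i$. By Lemma 3.1(c), such an $x$ has nonnegative coordinate sum whenever it lies in $T_A(\gamma)$ for a basis $\gamma$.

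Let $j\in L_2$ have distinct parents $i,i'$. The vector $a_{ji}e_{i'}-a_{ji'}e_i$ lies in $T_A(\{i,j\})$, so $a_{ji}\ge a_{ji'}$. By symmetry, $a_{ji}$ is constant for $i\in N(j)$.

Suppose (R2) fails for $j,j'\in L_2$. Choose

$$i\in N(j)\setminus N(j'),\qquad i'\in N(j')\setminus N(j),\qquad i''\in N(j)\cap N(j').$$

These three indices lie in one class. For $\gamma=\{i,j,i',j'\}$, Step 1 shows that $A_{\gamma\gamma}$ is a direct sum of two nonsingular $2\times2$ blocks. The vector $x=e_{i''}-e_i-e_{i'}$ satisfies $(Ax)_\gamma=0$, so $x\in T_A(\gamma)$. Its coordinate sum is $-1$, a contradiction.

*Step 4: later layers.* Let $j\in L_{r+2}$ with $r\ge1$. By (R1), all members of $N(j)$ have a common parent $h$. This $h$ is also a parent of all members of any $N(j')$ that meets $N(j)$. In the matrix $G$ of Lemma 3.6, such $j$ and $j'$ lie in the second layer and have the same parents as in $A$. Apply Step 3 to $G$, after scaling its twins to have factor 1. This gives (R2), and shows that $a_{ji}/a_{ih}$ is constant for $i\in N(j)$.

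Finally, scale the indices of $L_2,L_3,\dots$ in turn. By Steps 3 and 4, when the turn of $j$ comes, $a_{ji}$ is a positive constant on $N(j)$. Scaling $j$ makes this constant 1, and the result is a ring. □

## 4. Main result

We begin with a converse to Theorem 3.7.

**Lemma 4.1.** *Let $R$ be a ring and $\gamma$ a basis of $R$. Then every $\xi_k$ is nonnegative on $T_R(\gamma)$, and $\det R_{\gamma\gamma}\in\{1,-p_1\cdots p_m\}$. In particular, $R\in C_0^f$.*

**Proof.** We use induction on the order. If $R$ is a single cycle, its only bases are the empty set and the whole set, and $T_R(\gamma)=\mathbb R^m_+$ for both. Otherwise one of the following holds.

(i) Two indices $i,i'$ of one class, or of one later layer, have equal rows and equal columns.

(ii) Some childless index $j$ has exactly one parent $i$.

Indeed, (i) holds if there is only one layer. If there are more, choose $j$ in the last layer with $N(j)$ minimal under inclusion. If $|N(j)|=1$, then (ii) holds. If not, any two members of $N(j)$ have the same class or the same parents by (R1), and the same children by (R2). So (i) holds.

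Let $x\in T_R(\gamma)$.

*Case (i).* A basis cannot contain both indices, so assume $i'\notin\gamma$. Deleting $i'$ gives a ring $R'$. Form $x'$ by adding $x_{i'}$ to $x_i$ and deleting coordinate $i'$. Then $R'_{\gamma\gamma}=R_{\gamma\gamma}$ and $x'\in T_{R'}(\gamma)$.

*Case (ii).* Delete $j$ to obtain a ring $R'$ and a vector $x'$. We have $(Rx)_j=x_i$ and $(R'x')_i=(Rx)_i+x_j$, while the other coordinates of $R'x'$ and $Rx$ agree. If $j\notin\gamma$, then $R'_{\gamma\gamma}=R_{\gamma\gamma}$ and $x'\in T_{R'}(\gamma)$. If $j\in\gamma$, then $i\in\gamma$. With $\gamma'=\gamma\setminus\{i,j\}$, expansion along row and column $j$ gives $\det R_{\gamma\gamma}=\det R'_{\gamma'\gamma'}$, and $x'\in T_{R'}(\gamma')$.

In both cases $\xi_k(x')=\xi_k(x)$ for all $k$, which completes the induction. Full copositivity follows from (2). □

**Lemma 4.2.** *Suppose $A\in C_0^f$. Then $A\notin P_0$ if and only if $A$ has a positive even cycle.*

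**Proof.** The 'if' part is immediate. For the converse, call a nonempty basis *minimal* if it contains no smaller nonempty basis. The digraph on any nonempty basis contains a directed cycle, possibly a loop. A shortest such cycle is chordless, so its vertex set is a basis. Hence every minimal basis is a chordless directed cycle.

By (1), every PPT is a composition of pivots on minimal bases, and every nonzero principal minor is the product of the corresponding determinants. So if $A\notin P_0$, some PPT $M$ of $A$ has a minimal basis $\delta$ with $\det M_{\delta\delta}<0$. By copositivity, $|\delta|\ge2$. If $|\delta|=2$, the two off-diagonal entries of $M_{\delta\delta}$ have the same sign. If $|\delta|\ge3$, the entry opposite each nonzero entry is zero. In both cases Lemma 3.1(a) shows that $\delta$ is a positive cycle. It is even because its determinant is negative.

Since $A$ is a PPT of $M$, it remains to prove that the existence of a positive even cycle in a $C_0^f$-matrix survives a pivot on a minimal basis. Let $M$ have such a cycle $\alpha$, let $\beta$ be as in Theorem 3.7, and let $\delta$ now be any minimal basis. As $M_{\beta\bar\beta}=0$, either $\delta\subseteq\bar\beta$ or $\delta\subseteq\beta$. In the latter case $\delta$, being a chordless cycle of a ring, is a transversal or a pair $\{i,j\}$ with $i\in N(j)$. There are thus four cases.

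- If $\delta\subseteq\bar\beta$, the pivot leaves $M_{\alpha\alpha}$ unchanged.
- If $\delta$ is a transversal, it is still a positive even cycle after the pivot.
- If $\delta=\{i,j\}$ and $i\notin L_1$, then $M_{\alpha j}$, $M_{j\alpha}$ and the diagonal of $M_{\delta\delta}^{-1}$ vanish. So $M_{\alpha\alpha}$ is unchanged.
- If $\delta=\{i,j\}$ and $i\in L_1$, take $\alpha$ through $i$. In $\wp_\alpha(M)$, the index $j$ is a twin of $i$, so $\alpha\Delta\delta$ is a positive even cycle. It remains one in $\wp_{\alpha\Delta\delta}(\wp_\alpha(M))=\wp_\delta(M)$. □

**Theorem 4.3.** *A real square matrix $A$ is fully copositive if and only if it is equivalent to a matrix*

$$\begin{bmatrix}R&0\\X&B\end{bmatrix},\tag{6}$$

*in which either diagonal block may be absent, and*

(a) *$R$ is a direct sum of rings;*

(b) $B\in C_0^f\cap P_0$;

(c) *$X=\sum_Sc_S\mathbf 1_S^t$, where $S$ ranges over the classes of the rings and each $c_S$ belongs to every full complementary cone of $B$.*

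*In this form, $R$ is absent if and only if $A\in P_0$.*

**Proof.** Suppose $A\in C_0^f$. By Theorem 3.7, each positive even cycle lies in a strong component that has no outgoing arcs and is a scaling of a ring. Let $R$ consist of these components, suitably scaled. The remaining block $B$ has no positive even cycle, so $B\in P_0$ by Lemma 4.2.

A ring index outside the first layer is skew, and its row vanishes outside its ring. Hence its column in $X$ is zero. If $i,i'$ lie in one class $S$, then $\Sigma(e_i-e_{i'})=0$. Hence they have the same column $c_S$ in $X$.

Let $\gamma$ be a basis of $B$. Pivoting on $\gamma$ leaves $R$ unchanged and replaces $c_S$ by $C_B(\gamma)^{-1}c_S$. This vector is nonnegative, because it is part of a column indexed by a member of a positive cycle. This proves (c).

Conversely, let $A$ have the form (6). A basis of $A$ is the union of a basis $\gamma_1$ of $R$ and a basis $\gamma$ of $B$. Let $x=(u,v)\in T_A(\gamma_1\cup\gamma)$. Then $u\in T_R(\gamma_1)$, so Lemma 4.1 gives $u^tRu\ge0$ and $\mathbf 1_S^tu\ge0$ for every class $S$. By (c), the vector $c=C_B(\gamma)^{-1}Xu$ is nonnegative.

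Put $y=Bv+Xu$ and $z=(y_\gamma,v_{\bar\gamma})\ge0$. Then $(v_\gamma,y_{\bar\gamma})=\wp_\gamma(B)z+c$, and

$$x^tAx=u^tRu+z^t\wp_\gamma(B)z+z^tc\ge0.$$

So $A\in C_0^f$. The last assertion holds because every ring has a negative principal minor. □

**Corollary 4.4.** *An irreducible $C_0^f$-matrix is either a $P_0$-matrix or a scaling of a ring. In particular, it is a $P_0$-matrix if it has at least one nonzero diagonal entry.*

A ring has at least two zero diagonal entries, so Theorem 4.3 contains the criterion of [2] quoted in the introduction. It also yields the inclusion $C_0^f\cap Q_0\subseteq P_0$ of [3], as follows.

Suppose (6) contains a ring. Put $q_i=-1$ on its class $S_1$ and $q_i=1$ at all other indices. For $i\in S_2$, a large multiple of $e_i$ is feasible for $(q,A)$. In a solution $z$, the inequalities indexed by $S_1$ force $z_i>0$ for some $i\in S_2$. If a ring index $i\notin S_1$ has $z_i>0$, then $(Az)_i=-1$, so some child $j$ of $i$ has $z_j>0$. This cannot continue past the last layer. Hence $A\notin Q_0$.

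The next example shows that Corollary 4.4 applies where those two criteria do not. It also shows that Lemma 3.2 and Theorem 3.7 fail for cycles of length three.

**Example 4.5.** Let

$$A=\begin{bmatrix}0&1&0&-1\\0&0&1&1\\1&0&0&0\\1&0&0&1\end{bmatrix},\qquad y=Ax.$$

The table lists all bases $\gamma$. In each case it expresses $x^tAx-x_4^2$ in terms of $y_\gamma$ and $x_{\bar\gamma}$.

| $\gamma$ | $x^tAx-x_4^2$ |
|---|---|
| $\emptyset$ | $x_1x_2+x_1x_3+x_2x_3+x_2x_4$ |
| $\{4\}$ | $x_2y_4+x_3(x_1+x_2)$ |
| $\{1,4\}$ | $x_2y_4+x_3(y_1+y_4)$ |
| $\{1,2,3\}$ | $y_2(y_1+x_4)+y_3(y_1+y_2)$ |
| $\{1,2,4\}$ | $y_4(y_1+y_2)+x_3y_1$ |
| $\{1,2,3,4\}$ | $y_2(y_1+y_4)+y_3y_1$ |

Thus $A\in C_0^f$. It is irreducible and $a_{44}>0$, so $A\in P_0$ by Corollary 4.4. It has three zero diagonal entries. It is not in $Q_0$, since in a $C_0^f\cap Q_0$-matrix every index with zero diagonal entry is skew [3, Lemma 3.2]. Relative to the positive cycle $\{1,2,3\}$, index 4 is neither a twin nor a pendant.

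A matrix $A$ is *bisymmetric* if, for some index set $\delta$, the blocks $A_{\delta\delta}$ and $A_{\bar\delta\bar\delta}$ are symmetric and $A_{\delta\bar\delta}=-A_{\bar\delta\delta}^t$. We can now remove the $Q_0$ assumption from the classification of such matrices in [3, Theorem 4.8].

**Theorem 4.6.** *For a bisymmetric matrix $A$, the following are equivalent:*

(a) *$A$ is fully semimonotone;*

(b) *$A$ is fully copositive;*

(c) *$A$ is equivalent to a direct sum of a PSD matrix and rings with $m=2$ and $p_1=p_2=1$, where either kind of summand may be absent.*

*In particular, a symmetric matrix is fully semimonotone if and only if, after a principal rearrangement, it is a direct sum of symmetric PSD blocks and blocks*

$$\begin{bmatrix}0&uv^t\\vu^t&0\end{bmatrix}\qquad\text{with vectors }u>0,\ v>0.$$

**Proof.** Bisymmetric $E_0^f$-matrices are fully copositive [3, Theorem 4.7], and $C_0^f\subseteq E_0^f$. So (a) and (b) are equivalent. PSD matrices lie in $C_0^f\cap P_0$, so (c) implies (b) by Theorem 4.3.

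Assume (b) and pass to the form (6), which is still bisymmetric. Since $|a_{ij}|=|a_{ji}|$, we have $X=0$, and each ring has $m=2$ and $p_1=p_2=p$ for some $p>0$. Scaling its odd layers by $p^{-1/2}$ and its even layers by $p^{1/2}$ makes $p=1$. The two symmetric diagonal blocks of $B$ are $P_0$-matrices, and hence PSD. Since $B+B^t$ is twice their direct sum, $B$ is PSD.

Finally, a symmetric ring has only one layer, and its scalings are the displayed blocks. □

Every ring in (c) is bisymmetric, with $\delta$ the union of its odd layers. So all these rings do occur.

Theorem 4.6 has a meaning in quadratic programming. The Karush–Kuhn–Tucker conditions for minimizing $\frac12x^tHx+c^tx$ subject to $Ex\ge b$, $x\ge0$, with $H$ symmetric, form a complementarity problem with a bisymmetric matrix $A$. Membership in $E_0^f$ means that its solution is unique for every $q$ interior to a full complementary cone [8]. The theorem lists all pairs $(H,E)$ with this uniqueness property. Each such program separates into a convex program and independent programs whose quadratic part is, after scaling, a single product $\xi_1\xi_2$. The odd layers of the corresponding ring are the variables, and the even layers are the constraints.

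## 5. Algorithmic aspects

Recognizing $P_0$-matrices is co-NP-complete [9]. So is recognizing symmetric copositive matrices [10], which are the same as symmetric semimonotone matrices. The preceding results give polynomial-time tests in two related settings.

**Theorem 5.1.** (a) *For a matrix known to be fully copositive, membership in $P_0$ depends only on the signs of its entries, and can be decided from those signs in polynomial time.*

(b) *Whether a rational bisymmetric matrix is fully semimonotone, or equivalently fully copositive, can be decided in polynomial time.*

**Proof.** (a) In each strong component of the digraph of $A$, keep only the arcs $i\to j$ with $i\ne j$, $a_{ij}>0$ and $a_{ji}\ge0$. Find a shortest directed cycle of these arcs, if one exists, and test whether it is a positive even cycle of $A$. If a test succeeds, then $A\notin P_0$.

Conversely, if $A\notin P_0$, some component is a scaling of a ring. The arcs kept there are exactly those from $S_k$ to $S_{k+1}$, for all $k$. A shortest cycle is therefore a transversal, and the test succeeds.

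(b) The zero pattern is symmetric, so $A$ is the direct sum of its irreducible components. By Theorem 4.6, we must check that each component is PSD or is a scaling of a ring with $m=2$. Positive semidefiniteness can be tested by symmetric elimination on the symmetric part.

If a component is not PSD, search it for a positive cycle of length two, and reject if there is none. Starting from this cycle, compute the classes, layers and scaling factors as in Section 3, rejecting if the construction fails. Each factor is a product of $O(n)$ entries of $A$ and their reciprocals, so it has polynomial size. Accept the component if and only if the scaled matrix satisfies Definition 2.2. Theorem 3.7 and Lemma 4.1 show that this test is correct. □
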